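# Repeated Sampling in Trigonometric Polynomial Networks: The Fewest Sites on the Circle for Prime-Power Sample Sizes, and a Gap Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many distinct sites are needed when $M$ training examples, with repetitions allowed, must give exactly the optimal generalization capability in a trigonometric polynomial space of dimension $\mu\le M$. The noise is assumed to be uncorrelated with constant variance. It is known that $\mu$ sites suffice when $\mu$ divides $M$. We show that $2\mu-1$ sites always suffice. For one input variable, we determine the minimum exactly whenever $M$ is a prime power. In particular, it equals $2\mu-1$ for every prime $M\ge2\mu-1$. For one input variable and arbitrary $M$, we prove that an optimal design either samples equispaced sites equally often or has at least $\mu+\mu/(8\log_2\mu+20)$ sites. Examples show that this gap is best possible up to a factor $O(\log\mu)$. The lower bounds are obtained by reducing the sites modulo a prime, although no arithmetic assumption is made on their locations.

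## 1 Introduction

In active learning, the learner chooses the points at which a target function is observed. For trigonometric polynomial networks, Sugiyama and Ogawa [12] characterized the choices that minimize the generalization error, and they gave two examples. The first uses $M$ equispaced points once each. The second uses $\mu$ equispaced points $M/\mu$ times each, where $\mu$ is the dimension of the model. The second is attractive because the number of measurement sites, and hence of kernel functions in the learning result, does not grow with $M$. However, it exists only when $\mu$ divides $M$. In this paper, we study the least number $S(\mu,M)$ of sites for other sample sizes.

Related work falls into two groups. The first concerns quadrature with freely placed nodes. For equal weights, the usual problem is to minimize the number of nodes counted with multiplicity (e.g. Bernstein [1], and Gilboa and Peled [3]). For our problem, it is classical that $S(\mu,M)\ge\mu$, with equality only when $\mu$ divides $M$. The argument of Hong [4] gives $S(\mu,M)=M$ for $M<2\mu$. Nurowski [8] shows that $2\mu$ sites can carry any weights sufficiently close to uniform, which gives $S(\mu,M)\le2\mu$ for large $M$. We know of no earlier lower bound beyond $\mu+1$ that remains valid for arbitrarily large $M$.

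The second group concerns designs whose points have rational coordinates. Cheng, Hu and Yu [2] and Misawa, Sawa and Špiranec [6] prove strong divisibility conditions on the sizes of such designs. These conditions do not apply here, since our sites are arbitrary points of the circle.

We show that the integrality of the repetition numbers is by itself a strong obstruction. It determines $S(\mu,M)$ for every prime power $M$, and it nearly doubles the number of sites when $M$ is a large prime. It also implies that every positive quadrature rule for the uniform measure on the circle with rational weights and a nearly minimal number of nodes is the trapezoidal rule.

## 2 Formulation of repeated sampling

This section recalls the optimality condition and defines the quantity to be studied.

### 2.1 Condition for optimal generalization

Let $H$ be the space spanned by $e^{ikx}$, $|k|\le N$, with the inner product of $L^2(dx/2\pi)$. Its dimension is $\mu=2N+1$, and its reproducing kernel is denoted by $K$. Inputs are taken modulo $2\pi$. A target $f\in H$ is observed through

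$$y_m=f(x_m)+n_m,\qquad 1\le m\le M,$$

where $M\ge\mu$ and the noise has mean zero and covariance $\sigma^2I$ with $\sigma^2>0$. Let $Af=(f(x_m))_{m=1}^M$. Projection learning returns $\hat f=A^\dagger y$, and its generalization error is $J_G=E\|\hat f-f\|_H^2$.

**Proposition 1** (Sugiyama and Ogawa [12]) *If $A$ is injective, then $J_G\ge\sigma^2\mu/M$, with equality if and only if $A^*A=MI$. In the case of equality, $\hat f=M^{-1}\sum_m y_mK(\cdot,x_m)$.*

The proposition also holds for $L$ input variables. There, $H$ is spanned by $e^{ik\cdot x}$ with $|k_l|\le N_l$, and $\mu=\prod_{l=1}^L(2N_l+1)$. We take $L=1$ except in Corollary 1.

### 2.2 Sites and multiplicities

Let $z_1,\dots,z_s$ be the distinct values among $e^{ix_1},\dots,e^{ix_M}$. We call them *sites*. Let $m_j\ge1$ be the multiplicity of $z_j$, and let $w_j=m_j/M$ be its *weight*. Writing $A^*A$ in the Fourier basis shows that $A^*A=MI$ is equivalent to

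$$\sum_{j=1}^s w_jz_j^k=\begin{cases}1,&k=0,\\0,&0<|k|<\mu.\end{cases}\tag{1}$$

Under Eq.(1), the learning result is a sum of $s$ kernel functions. The coefficient of the $j$-th one is $w_j$ times the mean of the values observed at that site.

Eq.(1) makes sense for every positive integer $\mu$. We allow even $\mu$ as well, corresponding to a model with $\mu$ consecutive frequencies.

**Definition 1 (Optimal design)** *For integers $M\ge\mu\ge1$, an optimal design for $(\mu,M)$ consists of distinct sites on the unit circle and positive integer multiplicities with sum $M$ that satisfy Eq.(1). The least possible number of sites is denoted by $S(\mu,M)$.*

**Definition 2 (Uniform design)** *A design is called uniform if its sites are equispaced on the circle and its multiplicities are equal.*

A uniform optimal design with $s$ sites exists exactly when $s\ge\mu$ and $s$ divides $M$. In particular, $S(\mu,M)$ is well defined.

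## 3 Number of sites in an optimal design

In this section, we state our results. The theorems are proved in Section 4. We begin with an upper bound.

**Theorem 1** *For all $M\ge\mu\ge1$,*

$$S(\mu,M)\le\min_{q\mid M}\;q\left(2\left\lceil\frac{\mu}{q}\right\rceil-1\right)\le2\mu-1,\tag{2}$$

*where $q$ runs over the positive divisors of $M$.*

**Corollary 1** *For any number $L$ of input variables and any $M\ge\mu$, the condition $A^*A=MI$ can be satisfied with at most $2\mu-1$ distinct sample points.*

*Proof.* Put $\mu_l=2N_l+1$. Take a one-dimensional design from Theorem 1 and apply the substitution

$$x\mapsto(x,\ \mu_1x,\ \dots,\ \mu_1\cdots\mu_{L-1}x).$$

A nonzero frequency vector with $|k_l|<\mu_l$ becomes the integer $k_1+\mu_1k_2+\cdots+\mu_1\cdots\mu_{L-1}k_L$. This integer is nonzero and has absolute value less than $\mu$. Hence, all off-diagonal entries of $A^*A$ vanish by Eq.(1). ∎

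Our first main result is that Eq.(2) is exact for prime powers.

**Theorem 2** *If $M\ge\mu$ is a prime power, then*

$$S(\mu,M)=\min_{q\mid M}\;q\left(2\left\lceil\frac{\mu}{q}\right\rceil-1\right).\tag{3}$$

*In particular, $S(\mu,M)=2\mu-1$ for every prime $M\ge2\mu-1$.*

Theorems 1 and 2 imply that $\max_{M\ge\mu}S(\mu,M)=2\mu-1$. When $M$ is a large prime, the weights $m_j/M$ can approximate $1/\mu$ very closely. Nevertheless, $\mu-1$ additional sites are needed to remove the rounding error.

The obstruction persists when $M$ has several large prime factors and a small cofactor.

**Theorem 3** *Let $M=d\,p_1^{v_1}\cdots p_t^{v_t}$, where $d,t,v_1,\dots,v_t$ are positive integers, $d\le\mu$, and $p_1,\dots,p_t$ are distinct primes, each at least $2\mu$. Then*

$$S(\mu,M)\ge\mu+\frac{\mu-d}{2t-1}.\tag{4}$$

*If $t=1$ and $d$ divides $\mu$, then $S(\mu,M)=2\mu-d$.*

Our second main result makes no assumption on $M$.

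**Theorem 4** *Suppose that an optimal design for $(\mu,M)$ has $s$ sites and is not uniform. Then*

$$s\ge\mu+\frac{\mu}{8\log_2\mu+20}.\tag{5}$$

*Moreover, if $p$ is any prime and $v\ge0$ is its exponent in $M$, then*

$$s\ge\mu+\frac{\mu}{4p(v+1)+2}.\tag{6}$$

*In particular, $s\ge11\mu/10$ if $M$ is odd.*

Since Eq.(5) does not involve $M$, it applies to every non-uniform solution of Eq.(1) on the circle with positive rational weights. Theorem 4 also determines $S(\mu,M)$ whenever $M$ has a divisor slightly above $\mu$.

**Corollary 2** *Let $D$ be the least divisor of $M$ with $D\ge\mu$. Let $\Gamma$ be the right-hand side of Eq.(5), or of Eq.(6) for any prime $p$. If $D\le\Gamma$, then $S(\mu,M)=D$. Otherwise, $S(\mu,M)\ge\Gamma$.*

*Proof.* The smallest uniform optimal design has $D$ sites, and every non-uniform one has at least $\Gamma$ sites. ∎

## 4 Mechanism of the bounds

The upper bound comes from an extremal problem. For the lower bounds, we represent the sites as a level set of a rational function and reduce this function modulo a prime. The denominators of the weights force sites to collide after reduction, whereas the Riemann–Hurwitz inequality limits the number of collisions.

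### 4.1 Construction of designs with few sites

The following argument adapts to the circle the degree principle of Timofte [13], in the form based on perturbing real-rooted polynomials due to Riener [9].

*Proof of Theorem 1.* Consider the $M$-tuples $(\zeta_1,\dots,\zeta_M)$ on the unit circle whose power sums $\Sigma_k=\sum_m\zeta_m^k$ vanish for $1\le k<\mu$. They form a compact set, which contains the tuple of $M$-th roots of unity. Choose a member maximizing $|\Sigma_\mu|$.

Suppose that it has $2\mu$ distinct entries $e^{i\theta_1},\dots,e^{i\theta_{2\mu}}$. Let $Q$ be the monic polynomial with these roots. There is a constant $\gamma$ with $|\gamma|=1$ such that

$$Q(e^{i\theta})=\gamma e^{i\mu\theta}\tau(\theta),\qquad \tau(\theta)=\prod_{l=1}^{2\mu}2\sin\frac{\theta-\theta_l}{2}.$$

The function $\tau$ is real and $2\pi$-periodic, with $2\mu$ simple zeros per period. For small real $\varepsilon$, the same is true of $\tau+\varepsilon$. Therefore, all roots of $Q+\varepsilon\gamma z^\mu$ lie on the unit circle.

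Replace the chosen $2\mu$ entries by these roots. By Newton's identities, $\Sigma_1,\dots,\Sigma_{\mu-1}$ are unchanged, while $\Sigma_\mu$ changes by $-\mu\gamma\varepsilon$. For one sign of $\varepsilon$, this increases $|\Sigma_\mu|$, which is a contradiction. Hence, $S(\mu,M)\le2\mu-1$.

Next, take an optimal design for $(\nu,M')$ and replace each site by all of its $q$-th roots, giving each root the multiplicity of that site. We call this the *$q$-fold lift*. Its $k$-th moment is zero unless $q\mid k$, in which case it equals the $(k/q)$-th moment of the original design. Thus, the lift is optimal for $(\mu,qM')$ whenever $\mu\le q\nu$.

For $q\mid M$, take $\nu=\lceil\mu/q\rceil$ and $M'=M/q\ge\nu$. Lifting a design with at most $2\nu-1$ sites gives Eq.(2). ∎

### 4.2 Representation by a rational function

The next lemma is a form of the classical description of quadrature rules on the circle (see Jones, Njåstad and Thron [5]). We include the short proof.

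**Lemma 1** *Let an optimal design have $s$ sites, and put $r=s-\mu$ and $P=\prod_j(z-z_j)$. Then $r\ge0$, and there are nonzero polynomials $B,C$ of degree at most $r$ such that*

$$P=z^\mu C-B,\qquad \frac{z^{\mu-1}C}{P}=\sum_{j=1}^s\frac{w_j}{z-z_j}.\tag{7}$$

*Put $g=z^\mu C/B$, $V=BC$, and $U=\mu BC+z(BC'-B'C)$. Then $U$ and $V$ have degree at most $2r$, and*

$$\frac{zg'}{g}=\frac UV,\qquad w_jU(z_j)=V(z_j)\ne0.\tag{8}$$

*Proof.* Write $\sum_jw_j/(z-z_j)=T/P$, where $T$ is monic of degree $s-1$. By Eq.(1), this function is $O(z^{\mu-1})$ at zero. Thus, $T=z^{\mu-1}C$ with $\deg C=r\ge0$. At infinity, Eq.(1) gives $zT/P=1+O(z^{-\mu})$. Hence, $B=zT-P$ has degree at most $r$, and $B(0)=-P(0)\ne0$.

Taking residues gives $w_j=z_j^{\mu-1}C(z_j)/P'(z_j)$, so $B(z_j)=z_j^\mu C(z_j)\ne0$. Since $g-1=P/B$, we obtain

$$g(z_j)=1,\qquad z_jg'(z_j)=\frac{z_jP'(z_j)}{B(z_j)}=\frac1{w_j}.$$

Logarithmic differentiation of $g$ now gives Eq.(8). ∎

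### 4.3 Reduction modulo a prime

Fix a prime $p$. We use the standard fact that the $p$-adic absolute value of $\mathbb Q$, with $|p|_p=1/p$, extends to a non-archimedean absolute value $|\cdot|_p$ on the field $\mathbb C$. No continuity with respect to the usual topology is needed.

Let $\mathcal O=\{z:|z|_p\le1\}$. Its residue field $\kappa=\mathcal O/\{z:|z|_p<1\}$ is algebraically closed and has characteristic $p$. Reduction to $\kappa$ is denoted by a tilde. A number with $|z|_p>1$ is said to reduce to $\infty$.

For a polynomial $G$, let $\|G\|$ be the largest $|\cdot|_p$-value of its coefficients. By Gauss's lemma, this norm is multiplicative, so it extends to rational functions. A rational function of norm one is a quotient of polynomials of norm one, and is reduced by reducing their coefficients.

**Lemma 2** *Let $R\in\mathbb C(z)$ be nonzero and let $\alpha\in\kappa$. Let $\rho$ be the sum of the residues of $R$ at the points that reduce to $\alpha$. Then $|\rho|_p\le\|R\|$. If $\|R\|=1$, then $\tilde\rho$ is the residue of $\tilde R$ at $\alpha$.*

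*Proof.* After scaling, we may assume $\|R\|=1$. Write $R=T/(T_1T_2)$ with polynomials of norm one, where $T_1$ is monic and collects the poles that reduce to $\alpha$. With $e=\deg T_1$, we have $\tilde T_1=(z-\alpha)^e$ and $\tilde T_2(\alpha)\ne0$. The claim is trivial if $e=0$.

Otherwise, consider multiplication by $T_2$ on the free $\mathcal O$-module $\mathcal O[z]/(T_1)$. Its determinant reduces to $\tilde T_2(\alpha)^e\ne0$, so it is invertible. Therefore,

$$R=\frac{G_1}{T_1}+\frac{G_2}{T_2},\qquad G_1,G_2\in\mathcal O[z],\quad\deg G_1<e.$$

The number $\rho$ is the coefficient of $z^{e-1}$ in $G_1$. The residue of $\tilde R$ at $\alpha$ is the same coefficient of $\tilde G_1$. ∎

From here to the end of Section 4, we consider optimal designs with $s\le2\mu-1$, that is, $r<\mu$.

We first normalize the design at $p$. For nonzero $\lambda,c\in\mathbb C$, replace

$$z_j,\quad B(z),\quad C(z),\quad P(z)\qquad\text{by}\qquad z_j/\lambda,\quad cB(\lambda z),\quad c\lambda^\mu C(\lambda z),\quad cP(\lambda z),$$

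and redefine $g,U,V$ accordingly. Eqs.(1), (7) and (8) remain valid with the same weights. The new sites need not lie on the unit circle, and this will not matter.

Write $B=\sum b_iz^i$ and $C=\sum c_kz^k$ before the replacement. Since $r<\mu$, the intermediate value theorem gives $u>0$ with

$$\max_i|b_i|_p\,u^i=\max_k|c_k|_p\,u^{\mu+k}.$$

For maximizing indices $i$ and $k$, choose $\lambda$ with $\lambda^{\mu+k-i}=b_i/c_k$. Then $|\lambda|_p=u$. Since $B$ and $z^\mu C$ have no monomial in common, a suitable $c$ gives

$$\|B\|=\|C\|=\|P\|=1.\tag{9}$$

We assume Eq.(9) whenever a prime has been fixed.

A *cluster* is a class of sites with the same reduction in $\kappa\cup\{\infty\}$. Its weight is the sum of the weights of its sites. Let $a$ and $b$ be the numbers of sites that reduce to $0$ and $\infty$, respectively. Up to a unit of $\mathcal O$, the polynomial $P$ equals

$$\prod_{|z_j|_p\le1}(z-z_j)\prod_{|z_j|_p>1}(1-z/z_j).$$

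Thus, the roots of $\tilde P$ are the finite reductions of the sites, counted with multiplicity. Since $\tilde P=z^\mu\tilde C-\tilde B$, we obtain

$$\operatorname{ord}_0\tilde B=a,\qquad\deg\tilde C=r-b,\qquad 0\le a,b\le r.\tag{10}$$

**Lemma 3** *The weight $w$ of every cluster satisfies $|w|_p\le1$. For a cluster at $0$ or $\infty$, it satisfies $|w|_p<1$.*

*Proof.* Apply Lemma 2 to $R=z^{\mu-1}C/P$, which has norm one. By Eq.(7), this proves the first claim for finite clusters. Since $a\le r\le\mu-1$, the function $\tilde R$ has no pole at zero. This proves the claim for a cluster at $0$.

The polynomials $z^\mu\tilde C$ and $\tilde P$ have the same leading term, so the finite residues of $\tilde R$ sum to $1$. Hence, the total weight of the finite clusters reduces to $1$. As all weights sum to $1$, the remaining weight reduces to $0$. ∎

The next lemma is a count of Mason–Stothers type [11]. Such counts in characteristic $p$ also appear in Monsky's treatment of Han's theorem on syzygy gaps [7]. We use the Riemann–Hurwitz inequality [10, Theorem II.5.9]: if $h\in\kappa(z)$ satisfies $h'\ne0$, and $e_x$ is its ramification index at $x$, then

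$$\sum_{x\in\kappa\cup\{\infty\}}(e_x-1)\le2\deg h-2.\tag{11}$$

**Lemma 4** *Let $n$ be the number of clusters other than those at $0$ and $\infty$. There is a power $q$ of $p$, with $1\le q\le s$, such that*

$$s-a-b\ge q\left(\left\lceil\frac{\mu-a}{q}\right\rceil+\left\lceil\frac{\mu-b}{q}\right\rceil-n\right).\tag{12}$$

*Proof.* Write $\tilde B=z^aB_0$, so that $\tilde g=z^{\mu-a}\tilde C/B_0$. By Eq.(10), the numerator has degree $s-a-b$, the denominator has degree at most $r-a$, and $B_0(0)\ne0$. Consequently:

- $\tilde g$ has a zero of order at least $\mu-a\ge1$ at $0$;
- $\tilde g$ has a pole of order at least $\mu-b\ge1$ at $\infty$;
- $1\le\deg\tilde g\le s-a-b$.

Since $\tilde g-1=\tilde P/\tilde B$, every point where $\tilde g=1$ is a nonzero root of $\tilde P$. There are at most $n$ such points.

Let $q$ be the largest power of $p$ for which $\tilde g(z)=h(z^q)$ with $h\in\kappa(z)$. Then $h'\ne0$ and $q\deg h\le s-a-b$. The ramification indices of $h$ satisfy

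$$e_0\ge\left\lceil\frac{\mu-a}{q}\right\rceil,\qquad e_\infty\ge\left\lceil\frac{\mu-b}{q}\right\rceil.$$

The map $z\mapsto z^q$ is a bijection of $\kappa$, so $h^{-1}(1)$ has at most $n$ points. These points contribute at least $\deg h-n$ to the sum in Eq.(11). Hence,

$$(e_0-1)+(e_\infty-1)+(\deg h-n)\le2\deg h-2.$$

This gives $\deg h\ge e_0+e_\infty-n$, and Eq.(12) follows. ∎

*Proof of Theorem 2.* Let $M$ be a power of $p$, and take an optimal design with $s=S(\mu,M)$. By Theorem 1, $s\le2\mu-1$.

The weight of a cluster is a positive fraction whose denominator is a power of $p$. By Lemma 3, it is therefore an integer. Since the weights sum to $1$, there is exactly one cluster, and its weight is $1$. By Lemma 3 again, it lies at neither $0$ nor $\infty$.

Thus, $a=b=0$ and $n=1$. Lemma 4 gives $s\ge q(2\lceil\mu/q\rceil-1)$ for a power $q$ of $p$ with $q\le s\le M$. Such a $q$ divides $M$. Together with Theorem 1, this proves Eq.(3). For prime $M$, the right-hand side of Eq.(3) is $\min\{2\mu-1,M\}$. ∎

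*Proof of Theorem 3.* Take an optimal design with $s=S(\mu,M)\le2\mu-1$. Each prime $p_i$, with its own normalization, partitions the index set $\{1,\dots,s\}$ into clusters. Since $p_i>s$, we have $q=1$ in Lemma 4. Hence, each partition has at least $2\mu-s=s-2r$ clusters.

Join the members of each cluster by a tree. This uses at most $2r$ edges for each prime. The graph formed by all these edges has at least $s-2rt$ connected components.

For every $i$, each component is a union of clusters for $p_i$. By Lemma 3, its total multiplicity is divisible by $p_i^{v_i}$. That total is therefore a positive multiple of $M/d$, so there are at most $d$ components. We obtain $\mu+r-2rt\le d$, which is Eq.(4).

If $t=1$ and $d\mid\mu$, the choice $q=d$ in Theorem 1 gives the matching upper bound. ∎

### 4.4 The gap above the dimension

By Eq.(8), each site is a root of a rational linear combination of $U$ and $V$. At a fixed $p$-adic precision, there are only a few such combinations up to scaling. This produces a polynomial of low degree that is small at the sites.

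**Lemma 5** *Suppose that the weights are not all equal. Then there is a polynomial $F$ with $\|F\|=1$ and $\deg F\le4pr$ such that $|F(z_j)|_p\le1/p$ whenever $|z_j|_p=1$.*

*Proof.* By Eq.(8), $U$ and $V$ are linearly independent over $\mathbb C$. Let $\Delta$ be a nonzero $2\times2$ minor of their coefficient vectors. Then $\|V-cU\|\ge\eta$ for every $c$, where $\eta=|\Delta|_p/\|U\|>0$.

We claim that $\|V-cU\|$ attains a minimum over $c\in\mathbb Q$. If $|c|_p>\|V\|/\|U\|$, its value exceeds that at $c=0$. The remaining rationals are covered by finitely many $p$-adic discs of radius less than $\eta/\|U\|$, and the value is constant on each disc. This proves the claim.

Let $c_0$ be a minimizer. Multiply $V-c_0U$ by an integer power of $p$ to obtain $W$ with

$$\|U\|/p<\|W\|\le\|U\|.$$

For rational $x,y$, minimality gives $\|xU+yW\|\ge|y|_p\|W\|$. The ultrametric inequality then gives

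$$\|xU+yW\|=\max\{|x|_p\|U\|,\ |y|_p\|W\|\}.$$

Consider the $2p$ polynomials

$$U+lW,\qquad W+plU\qquad(l=0,\dots,p-1).\tag{13}$$

Those of the first kind have norm $\|U\|$, and those of the second kind have norm $\|W\|$. Scale each to norm one, and let $F$ be their product. Then $\|F\|=1$ and $\deg F\le4pr$.

Let $|z_j|_p=1$. The site $z_j$ is a root of $V-w_jU$, which is a nonzero rational combination of $U$ and $W$. Hence, it is a root of $U+cW$ or of $W+pcU$ for some $c\in\mathbb Q$ with $|c|_p\le1$. Choose $l\in\{0,\dots,p-1\}$ with $|l-c|_p\le1/p$. In the two cases, respectively,

$$|(U+lW)(z_j)|_p\le\frac{\|W\|}{p}\le\frac{\|U\|}{p},\qquad |(W+plU)(z_j)|_p\le\frac{\|U\|}{p^2}\le\frac{\|W\|}{p}.$$

Thus, one of the scaled factors has $p$-adic absolute value at most $1/p$ at $z_j$, and the others have absolute value at most $1$. ∎

*Proof of Theorem 4.* Both bounds are trivial if $s\ge2\mu$, so assume $s\le2\mu-1$.

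We first recall the argument of Hong [4], applied to the original sites on the unit circle. If the weights were equal, Newton's identities and Eq.(1) would show that the elementary symmetric functions $\epsilon_k$ of the sites vanish for $1\le k<\mu$. Since $\epsilon_{s-k}=\epsilon_s\overline{\epsilon_k}$, they would vanish for all $1\le k<s$. The design would then be uniform. Hence, the weights are not all equal.

Fix $p$, normalize as in Eq.(9), and take $F$ from Lemma 5. Let $Z$ be the product of $z-z_j$ over the sites with $|z_j|_p\ne1$, scaled to norm one. By Eq.(10), $\deg Z=a+b\le2r$.

If $\deg G<\mu$ and $0\le i<\mu$, then Eq.(1) shows that the coefficient of $z^i$ in $G$ is $\sum_jw_jG(z_j)z_j^{-i}$. If $Z$ also divides $G$, it follows that

$$\|G\|\le\max_{j:\,|z_j|_p=1}|w_jG(z_j)|_p,\tag{14}$$

where an empty maximum is zero.

To prove Eq.(6), put $G=ZF^{v+1}$. We have $\|G\|=1$ and $|w_j|_p\le p^v$. If $\deg G<\mu$, then Eq.(14) gives $1\le p^vp^{-(v+1)}$, which is false. Hence,

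$$\mu\le\deg G\le2r+4pr(v+1),$$

which is Eq.(6).

To prove Eq.(5), we use $U$ to cancel the denominators of the weights. This requires a lower bound on $\|U\|$. By Eq.(9), $\|V\|=1$, so $g'/g=U/(zV)$ has norm $\|U\|$. The sum of its residues in $|z|_p<1$ is the number $\ell$ of zeros minus poles of $g=z^\mu C/B$ in that disc. This integer satisfies

$$1\le\mu-r\le\ell\le\mu+r=s.$$

Lemma 2 therefore gives

$$\|U\|\ge|\ell|_p\ge1/s.\tag{15}$$

Now take $p=2$, $k=\lfloor\log_2s\rfloor+1$, and $G=ZUF^k$. By Eq.(8),

$$w_jG(z_j)=Z(z_j)V(z_j)F(z_j)^k.$$

If $\deg G<\mu$, then Eq.(14) gives $\|U\|=\|G\|\le2^{-k}<1/s$, contradicting Eq.(15). Since $s<2\mu$, we conclude that

$$\mu\le\deg G\le4r+8rk\le r(8\log_2\mu+20).$$

This is Eq.(5). ∎

## 5 Examples

We first consider the space of order $100$ used in the simulations of [12], for which $\mu=201$. Table 1 shows how strongly the minimum depends on the factorization of $M$. All entries are exact.

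**Table 1:** Least number of sites for $\mu=201$.

| $M$ | $S(201,M)$ | Justification |
|---|---|---|
| $625=5^4$ | 375 | Theorem 2 |
| $729=3^6$ | 243 | Theorem 2 |
| $1005=5\cdot201$ | 201 | Uniform design |
| $1009$ (prime) | 401 | Theorem 2 |
| $1024=2^{10}$ | 256 | Theorem 2 |
| $1075=5\cdot215$ | 215 | Corollary 2 with $p=2$ |
| $1227=3\cdot409$ | 399 | Theorem 3 |

Next, we give two non-uniform designs that show the limits of the theorems.

**(A) Six sites for $\mu=5$.** Take the sample points

$$0,\qquad\pi,\qquad\pm\arccos(3/4),\qquad\pm\arccos(-1/3)$$

with multiplicities $182$, $572$, $512$ each, and $567$ each, respectively. Then $M=2912=2^5\cdot7\cdot13$. The sine moments vanish by symmetry. The cosine sums for $k=1,2,3,4$ are

$$-390+768-378,\qquad754+128-882,\qquad-390-576+966,\qquad754-992+238,$$

and all are zero. Five sites would force $w_j=1/5$ by Eq.(8), and $5\nmid2912$. Hence, $S(5,2912)=6$. The right-hand side of Eq.(3) is $7$, so Theorem 2 does not extend to all $M$.

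For every $\mu$, the $\lceil\mu/5\rceil$-fold lift of this design is a non-uniform optimal design with $6\lceil\mu/5\rceil$ sites. Thus, the gap in Eq.(5) cannot be increased beyond $\mu/5+O(1)$.

**(B) Three sites for $\mu=2$.** Take $0$ once and $\pm\arccos(-1/4)$ twice each. This design is optimal for $(2,5)$. For any $\mu$, lift it by the least odd $q\ge\mu/2$. The result is a non-uniform optimal design with odd sample size and at most $3\mu/2+6$ sites. Thus, the linear order of the gap for odd $M$ in Theorem 4 is correct.

## 6 Conclusion

We studied how far repetition can reduce the number of sites without any loss of generalization capability. At most $2\mu-1$ sites are needed, for any number of input variables. For one input variable, this bound is attained at every prime sample size $M\ge2\mu-1$, the minimum is given by Eq.(3) at every prime power, and only uniform designs have close to $\mu$ sites. These lower bounds concern exact optimality and do not exclude nearly optimal designs with fewer sites.

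We have not determined $S(\mu,M)$ for general composite $M$, and we do not know whether the logarithm in Eq.(5) can be removed. Lower bounds for several input variables also remain open.
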